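# Scalability Limits for Sequential Decision Aggregation in the Drift-Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $N$ identical agents tests two hypotheses from independent drift-diffusion observations and reports to a fusion center, without feedback. The local policy is chosen once and must serve every group size. The fusion rule may depend on $N$, and both error probabilities must stay below a fixed $\varepsilon<1/2$. If the agents run a sequential probability ratio test, the expected decision time decays no faster than $1/\log N$, whereas pooling the observations gives order $1/N$. We determine how much of this gap can be closed.

Let $R\ge 2$ be a nondecreasing function and let $N$ be odd. With arbitrary fusion rules, decision time $O(R(N)/N)$ is attainable if and only if $\int_1^\infty dx/(xR\log R)<\infty$. One binary vote per agent suffices, and no finite expected number of messages does better. With the $q$ out of $N$ rule of Dandach, Carli and Bullo, and $q$ chosen freely for each $N$, the condition becomes $\int_1^\infty dx/(x\sqrt{R\log R})<\infty$. Thus ignorance of the group size costs a factor of about $\log N$, and counting votes costs about its square. We also obtain the optimal orders for Gaussian samples in discrete time, and for the thresholds $q=\lceil N^\alpha\rceil$ with $0\le\alpha<1$.

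## I. Introduction

### A. Problem setup

Dandach, Carli and Bullo [1] consider a group of identical sequential decision makers (SDMs). Each SDM observes its own data and casts one vote, at a time of its choosing. A fusion center adopts a hypothesis once it leads the count with at least $q$ votes. Their scalability analysis fixes the SDM and lets the group size $N$ grow. Under the majority rule, for an SDM that is more often right than wrong, the decision time tends to a constant. Under the fastest rule, $q=1$, it tends to the earliest time at which an SDM can vote.

We ask how far this behavior can be improved by designing the SDM, the threshold $q$, or the whole fusion rule. As in [1], the SDM does not change with $N$. We work mainly with the drift-diffusion model, the limit of many weak Gaussian samples. There the earliest voting time can be zero, so the question is how fast the decision time decays at fixed group accuracy.

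The difficulty is a conflict between group sizes. A large group is best served by many early and unreliable votes. A smaller group needs those same SDMs to wait.

### B. Literature review

The sequential probability ratio test (SPRT) is due to Wald [2], and its drift-diffusion form is reviewed in [3]. Kimura and Moehlis [4] derived error rates and decision time distributions for groups of such SDMs under race, majority and intermediate rules. With fixed SPRT thresholds, the first of $N$ votes arrives at a time of order $1/\log N$, as follows from the theory of extreme first passage times [5], [6]. The same time scale governs models in which agents see each other's decisions [7], [8]. Karamched et al. [7] also observed that a hasty minority, of a size tuned to $N$, can inform the rest of the group.

In decentralized detection, Tsitsiklis [9] proved that identical local rules are asymptotically optimal for the static binary problem. Fellouris and Moustakides [10] approach the centralized sequential performance with a fixed set of sensors that transmit repeatedly. Rago, Willett and Bar-Shalom [11] introduced sensors that transmit only when their evidence is strong, an idea that our construction uses.

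The closest result in form concerns search. Feinerman and Korman [12] proved that identical searchers who do not know their number $k$ can be $R(k)$-competitive exactly when $\sum_j 1/R(2^j)<\infty$. We borrow their idea of spreading a summable budget over dyadic scales. Our criteria differ from theirs for two reasons: an SDM can use its data to choose when to vote, and a counter cannot discard old votes. To our knowledge, the best scaling attainable by one local policy over all group sizes has not been determined before.

### C. Contributions

All results concern identical, conditionally independent SDMs with Gaussian observations, no feedback, and a fixed error level.

First, we prove two lower bounds. One covers every fusion rule and every policy with a finite expected number of messages. A stronger one covers every $q$ out of $N$ rule, including asymmetric policies and simultaneous votes.

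Second, we construct policies that match both bounds. This yields the two integral tests of Proposition 4.3, our main result. Proposition 4.4 is the counterpart for the discrete-time Gaussian model of [1]. If one SDM needs about $K$ samples, then the optimal worst-case slowdown over odd $N\le K$ has order $\log K/\log\log K$ for arbitrary fusion, and order $(\log K)^2/\log\log K$ for counting.

Third, we treat prescribed thresholds in Proposition 4.5. In particular, no redesign of the SDM improves the order of the decision time under the fastest or majority rule. Table I collects the conclusions.

| Local policy | Fusion rule | Expected decision time |
|---|---|---|
| any | majority | bounded away from $0$ |
| SPRT | any | at least of order $1/\log N$ |
| best | $q=\lceil N^\alpha\rceil$, $0\le\alpha<1$ | of order $1/(N^\alpha\log N)$ |
| best | best $q$ for each $N$ | $O\big((\log N)^2(\log\log N)^{1+\delta}/N\big)$ for $\delta>0$, but not for $\delta=0$ |
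| best | best fusion rule | $O\big(\log N\,(\log\log N)^{\delta}/N\big)$ for $\delta>0$, but not for $\delta=0$ |

*Table I. Drift-diffusion model with fixed accuracy, odd $N\to\infty$, and a local policy independent of $N$.*

### D. Organization

Section II describes the model. Section III proves the lower bounds, and Section IV gives the matching policies and the scalability results. Section V concludes. The appendix contains two binomial estimates.

## II. Models of aggregation and problem statement

### A. Sequential decision makers

Each SDM observes its own process
$$X(t)=\theta t+W(t),\qquad t\ge0,$$
where $W$ is a standard Brownian motion, $\theta=1$ under $H_1$, and $\theta=-1$ under $H_0$. It may also use private randomness. Noise and private randomness are independent across SDMs. Let $(\mathcal F_t)$ be the right-continuous filtration of one SDM and $\mathbb P_j$ its law under $H_j$. The log-likelihood ratio on $\mathcal F_t$ is $2X(t)$.

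**Definition 2.1 (Local policies).** A *voting policy* consists of a stopping time $\tau\in[0,\infty]$ and an $\mathcal F_\tau$-measurable vote $d\in\{0,1\}$, cast at time $\tau$. A *reporting policy* sends real-valued messages at a sequence of stopping times, each message being determined by the information available when it is sent. We write $\kappa$ for its expected number of messages, averaged over the two hypotheses, and require $\kappa<\infty$.

A voting policy is a reporting policy with $\kappa\le1$. All SDMs use the same policy and receive no messages.

### B. Fusion rules

A *fusion rule* announces a decision at a time $T$. Whether it has announced $H_j$ by time $t$ must be determined by the messages sent up to $t$, together with their times and senders, and possibly by independent randomness.

For a voting policy, let $V_j(t)$ be the number of votes for $H_j$ up to time $t$. The *$q$ out of $N$ rule* of [1] stops at the first time when
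$$\max\{V_0(t),V_1(t)\}\ge q\quad\text{and}\quad V_0(t)\ne V_1(t),$$
and announces the leader. The *fastest* rule has $q=1$ and the *majority* rule has $q=(N+1)/2$. As in [1], our constructions take $N$ odd to exclude a permanent tie.

### C. Problem formulation

Fix $\varepsilon\in(0,1/2)$. A group is *accurate* if its probability of wrong decision is at most $\varepsilon$ under each hypothesis. Its decision time is
$$T_N=\max_{j}\mathbb E[T\mid H_j].$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend at most on $\varepsilon$.

Wald's bound [2] gives $T_N\ge c/N$ for every accurate group, even if the center sees all observations. A policy that depends on $N$ attains this order: all SDMs vote the sign of $X(C/N)$ and the center takes the majority. We therefore call $NT_N$ the *slowdown*.

**Problem 2.2 (Scalability of a fixed SDM).** Determine the functions $R$ for which a single local policy, with suitable fusion rules, gives accurate groups with $NT_N=O(R(N))$. Do the same when only $q$ out of $N$ rules are allowed.

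## III. Lower bounds on the decision time

The argument rests on a budget. If an SDM speaks near time $t$ with probability $h$, it conveys information of order at most $th\log(e/h)$. These probabilities have a finite sum over dyadic time scales, and every group size needs some scale to supply information of order $1/N$.

### A. Preliminary estimates

Define
$$\psi(x)=x\log\frac ex\quad(0\le x\le1),\qquad \varphi(y)=\frac1{y\log(e+y)}\quad(y>0),$$
with $\psi(0)=0$ and $\varphi(\infty)=0$. The function $\psi$ is increasing and concave, and
$$L^{-2}\varphi(y)\le\varphi(Ly)\le L^{-1}\varphi(y)\qquad(L\ge1).\tag{1}$$
The two functions are related by
$$\psi(x)\ge 1/y\ \Longrightarrow\ x\ge\varphi(y)/5,\qquad\qquad \psi(\varphi(y))\ge 1/y\quad(y\ge2).\tag{2}$$
For the first statement, $\psi(x)\le2\sqrt x$ gives $x\ge1/(4y^2)$, hence $\log(e/x)\le5\log(e+y)$. For the second, $e/\varphi(y)\ge ey\ge e+y$.

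Put $\lambda=2/(1-2\varepsilon)$. For an accurate group and $s\ge\lambda T_N$, Markov's inequality gives
$$\mathbb P[\text{say }H_1\text{ by }s\mid H_1]-\mathbb P[\text{say }H_1\text{ by }s\mid H_0]\ \ge\ 1-2\varepsilon-\frac1\lambda=\frac1\lambda.\tag{3}$$

In this section, $\mathbb P$ and $\mathbb E$ without a stated hypothesis refer to one SDM under $(\mathbb P_0+\mathbb P_1)/2$. Then $\theta$ is a fair sign and $\mathbb E[\theta\mid\mathcal F_t]=\tanh X(t)$. Call a random variable $\xi$ *light* if $\mathbb E e^{\xi^2/8}\le4$.

**Lemma 3.1 (Evidence carried by rare events).** For every $t>0$, the variable $Z_t=t^{-1/2}\sup_{s\le t}|\tanh X(s)|$ is light. Every light $\xi$ satisfies:

(i) $\mathbb E[\xi^2;A]\le12\,\psi(\mathbb P[A])$ for every event $A$;

(ii) $\mathbb E[|\xi|w]\le C\sqrt{\psi(a^2)}$ whenever $a\in[0,1]$, $w\ge0$, $\mathbb Ew\le2a$ and $\mathbb Ew^{3/2}\le4$.

*Proof.* Let $S=t^{-1/2}\sup_{s\le t}|W(s)|$. Since $|\tanh x|\le\min\{1,|x|\}$ and $\min\{1,t\}\le\sqrt t$, we have $Z_t\le1+S$. The bound $\mathbb P[S^2>u]\le2e^{-u/2}$ gives $\mathbb Ee^{S^2/4}\le3$. Hence $\mathbb Ee^{Z_t^2/8}\le3e^{1/4}<4$.

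For (i), let $p=\mathbb P[A]>0$. Jensen's inequality conditional on $A$ gives $\mathbb E[\xi^2;A]\le8p\log(4/p)\le12\psi(p)$.

For (ii), assume $a>0$. By Hölder's inequality,
$$\mathbb E[|\xi|w]\le2az+\|w\|_{3/2}\,\|\xi\|_6\,\mathbb P[|\xi|>z]^{1/6}\le2az+Ce^{-z^2/48}.$$
Take $z^2=24\log(e/a^2)$. ∎

The next lemma combines the requirements of all group sizes. Write $t_j=2^{-j}$ for $j\in\mathbb Z$.

**Lemma 3.2 (Summation over group sizes).** Let $r\in\{1/2,1\}$, $b>0$, and $x_j\in[0,1]$ for $j\in\mathbb Z$. Suppose that each $N$ in a set $\mathcal N$ of positive integers has an index $m(N)$ with
$$\sum_{j\ge m(N)}\big(Nt_j\psi(x_j)\big)^r\ge b.$$
Then, with $C_b$ depending only on $b$,
$$\sum_{N\in\mathcal N}\frac{\varphi(Nt_{m(N)})^r}{N}\le C_b\sum_jx_j^r.$$

*Proof.* Choose $b'\in(0,1]$ with $(b')^r/(1-2^{-r/2})<b$. For each $N$, with $m=m(N)$, some $j\ge m$ must satisfy $Nt_j\psi(x_j)\ge b'2^{-(j-m)/2}$. Equivalently,
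$$\psi(x_j)\ge \frac{b'\,2^{(j-m)/2}}{Nt_m}.$$
By (1) and (2),
$$\varphi(Nt_m)\le5(b')^{-2}\,2^{-(j-m)/2}x_j.$$
Choose one such $j$ for each $N$, and partition $\mathcal N$ according to the pair $(m,j)$. If $n$ is the least element of a class, then by (1) the class contributes at most
$$\varphi(nt_m)^r\sum_{N\ge n}\frac{(n/N)^r}{N}\le3\varphi(nt_m)^r\le C_b\,2^{-r(j-m)/2}x_j^r.$$
Sum over $m\le j$ and then over $j$. ∎

### B. Arbitrary fusion rules

Let $\mathcal G_t$ be generated by the messages that one SDM sends up to time $t$ and by their times. Put $v_t=\mathbb E[\theta\mid\mathcal G_t]$. The following lemma accounts for the information conveyed by silence as well as by messages.

**Lemma 3.3 (Information received by the center).** For a reporting policy and $0<t'<t$:

(i) $\mathbb E(v_t-v_{t'})^2\le Ct\,\psi(h)$, where $h$ is the probability of a message in $(t',t]$;

(ii) $\mathbb Ev_t^2\le Ct\,\psi(h)$, where $h$ is the probability of a message in $[0,t]$;

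(iii) the laws under $H_0$ and $H_1$ of all that $N$ SDMs send up to time $t$ are within total variation distance $(2N\,\mathbb Ev_t^2)^{1/2}$.

*Proof.* Both $v_t$ and $v_{t'}$ are conditional expectations of $\tanh X(t)$. By Lemma 3.1 and convexity, $\xi=(v_t-v_{t'})/(2\sqrt t)$ is light.

Let $A$ be the event that a message is sent in $(t',t]$, and let $p=\mathbb P[A\mid\mathcal G_{t'}]$. Outside $A$ the list of messages does not change, so there $\xi$ equals a $\mathcal G_{t'}$-measurable variable $y$. Since $\mathbb E[\xi\mid\mathcal G_{t'}]=0$, we have $(1-p)y=-\mathbb E[\xi\mathbf 1_A\mid\mathcal G_{t'}]$. On $\{p\le1/2\}$, the Cauchy–Schwarz inequality gives
$$(1-p)y^2\le\frac p{1-p}\,\mathbb E[\xi^2\mathbf 1_A\mid\mathcal G_{t'}]\le\mathbb E[\xi^2\mathbf 1_A\mid\mathcal G_{t'}].$$
Also $\mathbb P[p>1/2]\le2h$. Lemma 3.1(i) and the concavity of $\psi$ now yield
$$\mathbb E\xi^2\le2\,\mathbb E[\xi^2;A]+\mathbb E[\xi^2;p>1/2]\le48\,\psi(h).$$
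This proves (i). The same argument with the trivial $\sigma$-field in place of $\mathcal G_{t'}$ proves (ii).

On $\mathcal G_t$, the measures $\mathbb P_1$ and $\mathbb P_0$ have densities $1\pm v_t$ with respect to $\mathbb P$. Their Hellinger affinity is $\mathbb E\sqrt{1-v_t^2}\ge1-\mathbb Ev_t^2$. The squared total variation distance between the $N$-fold products is therefore at most $1-(1-\mathbb Ev_t^2)^{2N}\le2N\,\mathbb Ev_t^2$. ∎

**Proposition 3.4 (Lower bound for arbitrary fusion).** Fix a reporting policy. For each $N$ in a set $\mathcal N$, fix a fusion rule that makes the group accurate. Then
$$\sum_{N\in\mathcal N}\frac{\varphi(NT_N)}N\le C\kappa.$$

*Proof.* Sizes with $T_N=\infty$ contribute nothing. For the others, define $m=m(N)$ by
$$\lambda T_N\le t_m<2\lambda T_N.\tag{4}$$
Let $x_j$ be the probability of a message in $(t_{j+1},t_j]$, so that $\sum_jx_j\le\kappa$. The martingale $v_t$ has orthogonal increments, and $\mathbb Ev_t^2\to0$ as $t\to0$ by Lemma 3.3(ii). Hence (3) and Lemma 3.3 give
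$$\lambda^{-2}\le2N\,\mathbb Ev_{t_m}^2\le C\sum_{j\ge m}Nt_j\psi(x_j).$$
Apply Lemma 3.2 with $r=1$. By (1) and (4), $\varphi(NT_N)\le4\lambda^2\varphi(Nt_m)$, which completes the proof. ∎

### C. The $q$ out of $N$ rule

Let $F(t)=\mathbb P[\tau\le t]$. A vote cast at time $t$ joins about $NF(t)$ others, and we show that it changes the outcome with probability $O((NF(t))^{-1/2})$, whatever the value of $q$. The proof uses the standard Margulis–Russo differentiation of a product measure [13].

**Lemma 3.5 (Dilution by earlier votes).** Consider a voting policy with $\mathbb P_j[\tau\le s]\le1-\eta$ for $j=0,1$, where $\eta>0$. For all $N$ and $q$, the left side of (3) under the $q$ out of $N$ rule is at most
$$C\sqrt{\frac N\eta}\;\mathbb E\left[\frac{|\tanh X(\tau)|}{\sqrt{F(\tau)}};\ \tau\le s\right].$$

*Proof.* Let $Y=(\tau,d)$ if $\tau\le s$, and $Y=*$ otherwise. Let $\nu_j$ be the law of $Y$ under $H_j$. For $0<u<1$ put $\nu_u=u\nu_1+(1-u)\nu_0$, and let $F_u(t)$ be the probability under $\nu_u$ of a vote by time $t\le s$.

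Let $f(Y_1,\dots,Y_N)$ indicate that the group says $H_1$ by time $s$, and let $g(u)$ be its expectation under $\nu_u^{\otimes N}$. We must bound $g(1)-g(0)$. Since $f$ is symmetric and $\nu_1-\nu_0$ has total mass zero,
$$g'(u)=N\int\mathbb E_u\big[f(y,Y_2,\dots,Y_N)-f(*,Y_2,\dots,Y_N)\big]\,(\nu_1-\nu_0)(dy).\tag{5}$$

Call a vote $y=(t,d)$ *pivotal* if adding it to the other $N-1$ outcomes changes the state of the center at time $s$, which is $H_0$, $H_1$ or undecided. We claim that
$$\mathbb P_u[y\text{ is pivotal}]\le\frac C{\sqrt{\eta NF_u(t)}}.\tag{6}$$
This is trivial for $N=1$. Let $N\ge2$ and $d=1$; the case $d=0$ follows by exchanging the labels. In the next two steps, $V_0$ and $V_1$ count only the other $N-1$ SDMs.

*First bound.* Let $\zeta$ be the first time at which $V_0\ge q$.

- If $\zeta>s$, only $H_1$ can be announced by time $s$. The vote can then be pivotal only if $V_1(s)=q-1$.
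- If $\zeta\le s$, then $H_1$ is announced before $\zeta$ exactly when its count reaches $q$ before $\zeta$. Unless $V_1(\zeta-)=q-1$, the runs with and without the vote agree on whether this happens. If it happens in neither run and $|V_1(\zeta)-V_0(\zeta)|\ge2$, both runs announce the same hypothesis at $\zeta$.

Condition on the senders and times of the votes for $H_0$ up to time $s$. This determines whether $\zeta\le s$ and, if so, the values of $\zeta$ and $V_0(\zeta)\ge q$. The remaining SDMs are conditionally independent and identically distributed, and each is silent up to $s$ with probability at least $\eta$. Thus the relevant variables among $V_1(s)$, $V_1(\zeta-)$ and $V_1(\zeta)$ are binomial with success probability at most $1-\eta$. Pivotality requires one of at most four events, each of which prescribes a value at least $q-1$ for one of these variables. By Lemma A.1(i), its probability is at most $8/\sqrt{\eta q}$.

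*Second bound.* Put $\mu=(N-1)F_u(t)$ and suppose $\mu\ge4q$. The two runs coincide before time $t$. If $V_0(t)+V_1(t)\ge\mu/2$ and $|V_1(t)-V_0(t)|\ge2$, both have stopped by time $t$ with the same decision. By Lemma A.1(ii), the vote is pivotal with probability at most $8/\sqrt\mu$.

Use the first bound when $\mu<4q$ and the second otherwise. Since $\mu\ge NF_u(t)/2$, this proves (6).

Finally, $F_u(t)\ge2\min\{u,1-u\}F(t)$. On $\mathcal F_\tau$, restricted to $\{\tau\le s\}$, the signed measure $\mathbb P_1-\mathbb P_0$ has density $2\tanh X(\tau)$ with respect to $\mathbb P$. Insert these facts and (6) into (5), and integrate over $u$. The factor $\min\{u,1-u\}^{-1/2}$ is integrable. ∎

**Proposition 3.6 (Lower bound for counting).** Fix a voting policy. For each $N$ in a set $\mathcal N$, let $q_N$ be a threshold that makes the group accurate. Then
$$\sum_{N\in\mathcal N}\frac{\sqrt{\varphi(NT_N)}}N<\infty.$$
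If a single SDM votes wrongly with probability at most $\varepsilon$ under each hypothesis, the sum is bounded by a constant depending only on $\varepsilon$.

*Proof.* The hypotheses agree on $\mathcal F_0$. If $\tau=0$ almost surely, then (3) shows that no accurate group has finite $T_N$, and the sum is zero. Otherwise, right-continuity gives $\bar s,\eta>0$ with $\mathbb P_j[\tau\le\bar s]\le1-\eta$ for $j=0,1$.

Under the additional assumption,
$$\varepsilon\ge\mathbb P[\text{wrong vote by }s]\ge\tfrac12\,\mathbb E\big[1-|\tanh X(\tau)|;\ \tau\le s\big].$$
Consequently,
$$\mathbb P_j[\tau\le s]\le\mathbb E\big[1+|\tanh X(\tau)|;\ \tau\le s\big]\le2\varepsilon+2\sqrt s\,\mathbb EZ_s\le2\varepsilon+C\sqrt s.$$
In that case $\bar s$ and $\eta$ can be chosen to depend only on $\varepsilon$. It remains to bound the sum in terms of $\varepsilon$, $\bar s$ and $\eta$.

Sizes with $2\lambda T_N>\bar s$ contribute at most $\sum_NN^{-1}\varphi(N\bar s/(2\lambda))^{1/2}<\infty$. For the others, define $m$ by (4), so that $t_m\le\bar s$. Put
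$$a_j=\sqrt{F(t_j)}-\sqrt{F(t_{j+1})},\qquad w_j=\frac{\mathbf 1\{t_{j+1}<\tau\le t_j\}}{\sqrt{F(\tau)}}.$$
To bound the moments of $w_j$, represent $\tau$ as the quantile transform of a uniform variable $U$. Then $F(\tau)\ge U$, and the indicator equals $\mathbf 1\{F(t_{j+1})<U\le F(t_j)\}$. Hence $\mathbb Ew_j\le2a_j$ and $\mathbb Ew_j^{3/2}\le\int_0^1u^{-3/4}du=4$.

Votes at time $0$ contribute nothing to the bound of Lemma 3.5, because $X(0)=0$. So (3), Lemma 3.5 and Lemma 3.1(ii) give
$$\frac1\lambda\le C\sqrt{\frac N\eta}\sum_{j\ge m}\sqrt{t_j}\,\mathbb E[Z_{t_j}w_j]\le\frac C{\sqrt\eta}\sum_{j\ge m}\big(Nt_j\psi(a_j^2)\big)^{1/2}.$$
Apply Lemma 3.2 with $r=1/2$ and $x_j=a_j^2$. The sum $\sum_ja_j$ telescopes and is at most $1$. As before, $\varphi(NT_N)\le4\lambda^2\varphi(Nt_m)$. ∎

## IV. Scalability analysis

### A. Checkpoint policies

The matching policies look for unusually strong evidence at geometrically spaced times. Fix
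$$s_0\in(1/2,1],\qquad M\in\{1,2,\dots\}\cup\{\infty\},\qquad s_m=2^{-m}s_0\quad(0\le m<M).$$
Larger indices correspond to earlier times. Fix also numbers $h_m>0$ with $\sum_mh_m\le\varepsilon/8$, and a deadline $t_*$ between $2\log(8/\varepsilon)$ and $2\log(8/\varepsilon)+1$.

Let $D_m=X(s_m)-X(s_m/2)$. Choose $b_m$ so that $|D_m|\ge b_m$ has probability $h_m$; this probability is the same under both hypotheses. The *checkpoint policy* is as follows.

1. At the earliest time $s_m$ for which $|D_m|\ge b_m$, vote according to the sign of $D_m$.
2. If there is no such time, vote according to the sign of $X(t_*)$ at time $t_*$.

By the Borel–Cantelli lemma, the earliest time is almost surely well defined even when $M=\infty$. The vote is wrong with probability at most $\varepsilon/8+e^{-t_*/2}\le\varepsilon/4$. By Markov's inequality, the majority of all $N$ votes is wrong with probability at most $\varepsilon/2$.

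Let $p_m^+$ and $p_m^-$ be the probabilities of a correct and a wrong vote at time $s_m$. Put
$$\beta_m=\frac{p_m^+-p_m^-}{p_m^++p_m^-},\quad F_m=\sum_{k\ge m}(p_k^++p_k^-),\quad \Delta_m=\sum_{k\ge m}(p_k^+-p_k^-),\quad G_m=\frac{\Delta_m^2}{F_m}.$$

**Lemma 4.1 (Votes at the checkpoints).**

(i) We have $h_m/2\le p_m^++p_m^-\le h_m$ and $\beta_m>0$. Moreover $\beta_m^2\ge c\min\{1,s_m\log(e/h_m)\}$, with an absolute constant $c$.

(ii) Except with probability $2e^{-NG_m/8}$, by time $s_m$ more than $NF_m/2$ correct votes and fewer than $NF_m/2$ wrong votes have been cast.

*Proof.* Under each hypothesis the increments $D_m$ are independent, and no checkpoint before $s_m$ fires with probability at least $1/2$. This gives the first statement. Under $H_1$, the densities of $D_m$ at $x$ and $-x$ have ratio $e^{2x}$, so $\beta_m\ge\tanh b_m$.

Put $z=b_m/\sqrt{s_m/2}$ and let $\Phi$ be the standard normal distribution function. A shift increases the two-sided tail of a centered Gaussian, so $1/8\ge h_m\ge2\Phi(-z)$. In particular $z\ge1$. Integrating the density over $[z,z+1]$ gives
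$$2\Phi(-z)\ge e^{-1-2z^2}\qquad(z\ge1).\tag{7}$$
Thus $\log(e/h_m)\le4z^2$, that is, $b_m^2\ge s_m\log(e/h_m)/8$. This proves (i).

The two counts in (ii) are binomial with means $N(F_m\pm\Delta_m)/2$. By the Chernoff bounds, each deviates by $N\Delta_m/2$ in the unfavorable direction with probability at most $e^{-NG_m/8}$. ∎

On the event in (ii), the $q$ out of $N$ rule makes no wrong decision at time $s_m$. If $q\le\lfloor NF_m/2\rfloor+1$, it has stopped by time $s_m$. If $q=\lfloor NF_m/2\rfloor+1$, its decision is correct.

For odd $N$ and $q\le(N+1)/2$, the rule always stops by time $t_*$. Any rule that stops by $t_*$ satisfies, under either hypothesis and for each $m$,
$$\mathbb E[T]\le s_m+\sum_{k=1}^ms_k\,\mathbb P[T>s_k]+t_*\,\mathbb P[T>s_0].\tag{8}$$

**Proposition 4.2 (Design of the checkpoints).** There is a constant $B=B(\varepsilon)\ge2$ with the following property. Let $r\in\{1/2,1\}$, and let $(R_m)_{m<M}$ be nondecreasing with $R_0\ge2$ and $\sum_m\varphi(R_m)^r\le\varepsilon/16$. Let $m(N)$ be the largest $m<M$ with $Ns_m\ge BR_m$, if there is one.

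Then there are a checkpoint policy and fusion rules such that every group of odd size is accurate, $T_N\le t_*$, and $T_N\le Cs_{m(N)}$ whenever $m(N)$ exists. For $r=1/2$ the fusion rules are $q$ out of $N$ rules. For $r=1$ one fusion rule serves all $N$.

*Proof.* Put $x_m=\varphi(R_m)^r+\varepsilon2^{-m}/32$, so that $\sum_mx_m\le\varepsilon/8$. Choose
$$h_m=x_m\sum_{k\ge m}x_k\quad\text{if }r=\tfrac12,\qquad\qquad h_m=x_m\quad\text{if }r=1.$$
In both cases $x_m^2\le h_m\le x_m$. Hence $s_m\log(e/h_m)\le C$, and Lemma 4.1(i) gives
$$\beta_m^2\ge c\,s_m\log(e/x_m).\tag{9}$$
When $m=m(N)$ exists, we also have
$$Ns_k/R_k\ge B\,2^{m-k}\qquad(0\le k\le m).\tag{10}$$

*Case $r=1/2$.* We have $F_k\le(\sum_{i\ge k}x_i)^2$ and $\Delta_k\ge h_k\beta_k/2$. By (9) and (2),
$$G_k\ge x_k^2\beta_k^2/4\ge c\,s_k\psi(x_k^2)\ge c\,s_k/R_k.$$
If $m(N)$ does not exist, use the majority rule, which is accurate. Otherwise let $m=m(N)$ and take $q=\lfloor NF_m/2\rfloor+1\le(N+1)/2$. By Lemma 4.1(ii) and (10), the error probability is at most $2e^{-cB}$, which is at most $\varepsilon$ for large $B$. For $k\le m$ we have $F_k\ge F_m$, so
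$$\mathbb P[T>s_k]\le2\exp(-cB2^{m-k}).$$
Since $s_k=2^{m-k}s_m$ and $2^{-m}<2s_m$, inequality (8) gives $T_N\le Cs_m$.

*Case $r=1$.* Give a vote cast at time $s_k$ the weight $\log(p_k^+/p_k^-)$, with a plus sign for $H_1$ and a minus sign for $H_0$. Let $\Lambda(t)$ be the total weight up to time $t\le s_0$. Silence has the same probability under both hypotheses, so $\Lambda(t)$ is the log-likelihood ratio of everything the center has seen.

The center stops when $|\Lambda|\ge\log(2/\varepsilon)$ and follows the sign of $\Lambda$. If this has not happened by time $s_0$, it takes the majority of all votes at time $t_*$. By a change of measure, the wrong boundary is crossed first with probability at most $\varepsilon/2$. The final majority is wrong with probability at most $\varepsilon/2$. So the group is accurate.

By (9) and (2),
$$\Big(\sqrt{p_k^+}-\sqrt{p_k^-}\Big)^2\ge h_k\beta_k^2/4\ge c\,s_k\psi(x_k)\ge c\,s_k/R_k.$$
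Under $H_1$, Markov's inequality for $e^{-\Lambda(s_k)/2}$ gives
$$\mathbb P[T>s_k]\le\sqrt{\frac2\varepsilon}\,\Big(1-\sum_{i\ge k}\Big(\sqrt{p_i^+}-\sqrt{p_i^-}\Big)^2\Big)^N\le Ce^{-cNs_k/R_k}.$$
The same bound holds under $H_0$ by symmetry. Now (10) and (8) give $T_N\le Cs_{m(N)}$. ∎

### B. The optimal scaling

**Proposition 4.3 (Integral tests for scalability).** Consider the drift-diffusion model of Section II, with $\varepsilon\in(0,1/2)$ fixed and a local policy independent of $N$. Let $R:[1,\infty)\to[2,\infty)$ be nondecreasing.

(i) There are a reporting policy and fusion rules for which all groups of large odd size are accurate and $T_N=O(R(N)/N)$ if and only if
$$\int_1^\infty\frac{dx}{x\,R(x)\log R(x)}<\infty.$$
In that case a voting policy and a fusion rule independent of $N$ suffice.

(ii) There are a voting policy and thresholds $q_N$ for which the $q_N$ out of $N$ rule achieves the same if and only if
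$$\int_1^\infty\frac{dx}{x\sqrt{R(x)\log R(x)}}<\infty.$$

When the relevant integral is finite, accuracy can be obtained for every odd $N$.

*Proof.* Take $r=1$ for (i) and $r=1/2$ for (ii). By monotonicity, the integral, the series $\sum_{N\text{ odd}}\varphi(R(N))^r/N$, and the series $\sum_m\varphi(R(2^m))^r$ converge or diverge together. Necessity follows from (1) and Propositions 3.4 and 3.6.

For sufficiency, take $M=\infty$, $s_0=1$ and $R_m=L\,R(2^m)$. By (1), Proposition 4.2 applies when $L$ is large. The index $m=m(N)$ exists for all large $N$. Since $N2^{-m}\ge BR_m\ge2$, we have $2^{m+1}\le N$. The maximality of $m$ gives
$$Ns_m=2Ns_{m+1}<2BR_{m+1}\le2BL\,R(N).$$
Hence $T_N=O(R(N)/N)$. ∎

The last two rows of Table I follow by substitution.

### C. Gaussian samples in discrete time

We return to the Gaussian model of [1, Section V]. At each step an SDM receives an independent sample $y$ with variance $\sigma^2$ and with mean $j$ under $H_j$. Put $K=4\sigma^2$. Then $(y-\frac12)/(2\sigma^2)$ has mean $\pm1/K$ and variance $1/K$. So this is the model of Section II observed at multiples of $1/K$, and $KT_N$ is the expected number of steps.

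For $N\le K$, a policy tuned to $N$ needs of order $K/N$ steps. The quantity $\max_{N\le K}NT_N$ therefore measures the loss from using one policy for all these sizes.

**Proposition 4.4 (Optimal slowdown in discrete time).** Let $K\ge16$. Consider one discrete-time voting policy, with fusion rules that make every group of odd size $N\le K$ accurate. Up to factors depending only on $\varepsilon$, the infimum of $\max_{N\le K,\ N\text{ odd}}NT_N$ equals
$$\frac{\log K}{\log\log K}\quad\text{for arbitrary fusion rules},\qquad\frac{(\log K)^2}{\log\log K}\quad\text{for $q$ out of $N$ rules}.$$

*Proof.* Take $r=1$ and $r=1/2$, respectively, and let $\rho$ denote the maximum. For counting rules, accuracy at $N=1$ is the additional assumption of Proposition 3.6. So Propositions 3.4 and 3.6 give $\varphi(\rho)^r\log K\le C$. That is,
$$\rho\log(e+\rho)\ge c(\log K)^{1/r},$$
which implies the lower bounds.

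For the upper bounds, take $M=\lfloor\log_2K\rfloor$ and $s_0=2^M/K$, and let $t_*$ be a multiple of $1/K$. The checkpoint policy then uses only sampling times. Let all $R_m$ equal
$$R=L\,\frac{(\log K)^{1/r}}{\log\log K}.$$
For large $L=L(\varepsilon)$ we have $R\ge2$ and $M\varphi(R)^r\le\varepsilon/16$, so Proposition 4.2 applies.

Let $N\le K$. If $m(N)$ does not exist, then $N<2BR$, and $NT_N\le2Bt_*R$. If it exists, then $m(N)\le M-2$, because $Ns_{M-1}\le2<BR$. Maximality gives $Ns_{m(N)}<2BR$, and again $NT_N\le CR$. ∎

### D. From the fastest rule to the majority rule

We finally prescribe the threshold and optimize only the SDM. The case $\alpha=0$ below is the fastest rule. Its upper bound is known [5]–[7], and we include a short proof.

**Proposition 4.5 (Prescribed thresholds).** Consider the drift-diffusion model, odd group sizes, and voting policies independent of $N$. Constants may depend on the policy, on $\alpha$ and on $\varepsilon$.

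(i) Let $0\le\alpha<1$ and $q_N=\lceil N^\alpha\rceil$. If all large groups are accurate, then $T_N\ge c/(N^\alpha\log N)$ for all large $N$.

(ii) For each such $\alpha$, some policy makes all large groups accurate with $T_N\le C/(N^\alpha\log N)$.

(iii) If all large groups are accurate under the majority rule, then $\liminf_NT_N>0$.

*Proof of (i).* Suppose that all odd sizes $N\ge N_0$ are accurate. Fix such an $N$ with $T_N<\infty$, and put $s=2T_N$ and $F=F(s)$, in the notation of Section III. Under each hypothesis, at least $q_N$ votes arrive by time $s$ with probability at least $1/2$. By Markov's inequality, $F\ge N^{\alpha-1}/2$.

Let $L=\max\{N_0,64\lambda^2\}$, and let $n$ be the least odd integer with $n^{1-\alpha}F\ge L$. Then $n\ge L$, and minimality gives $n^{1-\alpha}F\le2L$. It follows that $n\le CN$ and $nF\le CN^\alpha$.

Under at least one hypothesis $H_j$, a group of size $n$ expects at least $nF\ge Ln^\alpha\ge4q_n$ votes by time $s$. By Lemma A.1(ii), it has stopped by then except with probability $8/\sqrt L\le1/\lambda$. This group is accurate, so its probabilities of saying $H_j$ by time $s$ under the two hypotheses differ by at least $1/\lambda$. Lemma 3.3 gives
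$$\lambda^{-2}\le Cns\,\psi(F)=Cs\,nF\log(e/F)\le Cs\,N^\alpha\log N.$$

*Proof of (ii) for $\alpha=0$.* Let each SDM vote the sign of $X$ when $|X|$ reaches $a$, where $1/(1+e^{2a})=\varepsilon$. The stopping time has no atoms. By symmetry and the likelihood ratio, the odds of a correct vote are $e^{2a}$ at every stopping time value. So the first vote is wrong with probability $\varepsilon$.

Divide time into intervals of length $t=8a^2/\log N$. For large $N$, (7) shows that a given process changes by at least $2a$ in absolute value over a given interval with probability at least $1/(eN)$. Such an SDM has voted by the end of that interval. This happens to some SDM with probability at least $1-e^{-1/e}>1/4$, independently over intervals. Hence $T_N\le4t$.

*Proof of (ii) for $0<\alpha<1$.* Use the checkpoint policy with $M=\infty$, $s_0=1$ and
$$y_m=(m+2)2^{-m-1},\qquad h_m=\delta\,y_m^{(1-\alpha)/\alpha},$$
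where $\delta>0$ is small. We have $y_0=1$ and $1/2\le y_{m+1}/y_m\le3/4$. With constants independent of $\delta$, Lemma 4.1(i) gives
$$h_m/2\le F_m\le Ch_m,\qquad\beta_m^2\ge cy_m,\qquad G_m\ge ch_my_m.$$
Put $u_m=Ny_m^{1/\alpha}$. Then $4/3\le u_m/u_{m+1}\le2^{1/\alpha}$, and
$$NG_m\ge c\,\delta u_m,\qquad Nh_m=\delta N^\alpha u_m^{1-\alpha}.$$

Let $m_1$ be the least index with $\delta u_{m_1}<L$, where $L$ is a large constant. By Markov's inequality, the group stops by time $s_{m_1}$ with probability at most
$$NF_{m_1}/q_N\le C\delta^\alpha L^{1-\alpha}.$$
By Lemma 4.1(ii), it decides wrongly at a later checkpoint with probability at most $\sum_{i\ge0}2\exp(-cL(4/3)^i)$. Choose $L$, and then $\delta$, so that both bounds are at most $\varepsilon/3$ and $\sum_m h_m\le\varepsilon/8$. From now on constants may depend on $\delta$.

For large $N$, let $m_2$ be the largest index with $Nh_{m_2}\ge8N^\alpha$. Then $u_{m_2}$ lies between two positive constants. For $k\le m_2$ we have $NF_k/2\ge q_N$, so
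$$\mathbb P[T>s_k]\le2e^{-cu_k}\le2\exp\big(-c(4/3)^{m_2-k}\big).$$
In particular $\mathbb P[T>s_0]\le2e^{-cN}$, and large groups are accurate. Inequality (8) gives $T_N\le Cs_{m_2}$. Finally, $y_{m_2}$ has order $N^{-\alpha}$, so $m_2$ has order $\log N$. Hence $s_{m_2}=2y_{m_2}/(m_2+2)$ has order $1/(N^\alpha\log N)$.

*Proof of (iii).* Suppose $T_N\to0$ along a subsequence. By accuracy and the law of large numbers, $\mathbb P_j[\tau\le t,\,d=j]\ge1/2$ for both $j$ and every $t>0$. Let $t\to0$. Since the hypotheses agree on $\mathcal F_0$, we obtain $\tau=0$ almost surely. The votes then carry no information, which contradicts (3). ∎

**Remark 4.6 (SPRT policies).** An SPRT with fixed nonzero thresholds has $F(s)\le4e^{-c/s}$ by Lemma 3.1, where $c$ depends on the thresholds. The left side of (3) is at most the larger of the two probabilities that some vote arrives by time $s$, and hence at most $2NF(s)$. Therefore $T_N\ge c/\log N$ for every accurate fusion rule. The nearly linear speedup of Proposition 4.3 requires a change of the SDM itself.

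## V. Conclusion

For identical drift-diffusion SDMs that receive no feedback and do not know the group size, we have characterized the attainable decay of the decision time at fixed accuracy. The $q$ out of $N$ architecture of [1] can reach about $(\log N)^2/N$, far below the $1/\log N$ available to SPRT policies. This needs a threshold between those of the fastest and majority rules. Weighting the votes by their arrival times saves about one more factor of $\log N$. The remaining factor cannot be removed by any fusion rule or any finite expected number of messages.

The lower bounds constrain all group sizes jointly, so they allow a policy to be faster on a sparse set of sizes. We have not determined the leading constants in Proposition 4.4, and we have not treated non-Gaussian observations.

## Appendix: Estimates for binomial probabilities

**Lemma A.1 (Point probabilities and near ties).**

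(i) If $S$ is binomial with parameters $n$ and $p<1$, then for every integer $k\ge0$,
$$\mathbb P[S=k]\le\frac2{\sqrt{(k+1)(1-p)}}.$$

(ii) Let $V_0$ and $V_1$ count the votes of independent, identically distributed voters who may abstain, and let $\mu=\mathbb E[V_0+V_1]>0$. Then
$$\mathbb P\big[V_0+V_1<\mu/2\ \text{ or }\ |V_1-V_0|\le1\big]\le\frac8{\sqrt\mu}.$$

*Proof.* For $|\omega|\le\pi$,
$$|1-p+pe^{i\omega}|^2=1-4p(1-p)\sin^2(\omega/2)\le e^{-4p(1-p)\omega^2/\pi^2}.$$
Fourier inversion therefore gives
$$\max_k\mathbb P[S=k]\le\big(np(1-p)\big)^{-1/2}.\tag{11}$$

Statement (i) is trivial for $k=0$. For $k\ge1$ and $np\ge k/2$, it follows from (11). For $np<k/2$, Chebyshev's inequality gives $\mathbb P[S=k]\le\min\{1,2/k\}\le2/\sqrt{k+1}$.

For (ii), Chebyshev's inequality gives $\mathbb P[V_0+V_1<\mu/2]\le\min\{1,4/\mu\}\le2/\sqrt\mu$. Given $V_0+V_1=k\ge\mu/2$, the count $V_1$ is binomial with parameters $k$ and some $p$. For either parity of $k$, the conditional probability of $|V_1-V_0|\le1$ equals
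$$\binom k{\lfloor k/2\rfloor}\big(p(1-p)\big)^{\lfloor k/2\rfloor}.$$
This is largest at $p=1/2$. There it is a sum of at most two point probabilities, so (11) bounds it by $4/\sqrt k\le6/\sqrt\mu$. Adding the two bounds proves (ii). ∎
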